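\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Th}{\tilde{\Theta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{\bf Posterior Projection at the Boundary:\\ A Bernstein--von Mises Theorem and Sharp Coverage Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter constraint can be imposed by moving each draw from an unconstrained posterior to its nearest feasible point. The general Bernstein--von Mises theory for this projected posterior requires the truth to be interior to the constraint set or to a smooth manifold. We prove a Bernstein--von Mises theorem in total variation at every point of any convex or prox-regular set, and along every convergent sequence of true values. It covers all smooth functionals that satisfy a transversality condition, and neither this condition nor the regularity of the set can be dropped. We then settle a conjecture of Astfalck, Sen, Patra, Cripps and Dunson on credible intervals. Under an inner-product norm, projection preserves the asymptotic coverage of all transversal functionals if and only if the tangent cone is a linear space. Under the Mahalanobis norm we find the exact worst-case one-sided error for every tangent cone, and the exact uniform two-sided coverage at a smooth boundary. There a $95\%$ interval has asymptotic coverage above $0.8824\ldots$, and this constant is best possible.
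\end{abstract}

\section{Introduction}\label{sec:intro}

Order, sign and shape restrictions carry the most information when they are close to binding. Two doses may have the same effect, or a non-negative coefficient may vanish. Posterior projection imposes such restrictions after an unconstrained model has been fitted, and \citet{astfalck} develop it for general constraint sets and norms. In the interior of the constraint set, however, the projection eventually does almost nothing. To learn what it does to credible intervals we need a theory at and near the boundary.

Earlier work on boundaries follows three lines. First, constrained estimators converge weakly to the projection of a Gaussian vector on the tangent cone \citep{chernoff,geyer,andrews99}. \citet{lee} make this law explicit for orthants, and \citet{freyberger} study the projection norm that minimizes quadratic risk. Second, truncated posteriors satisfy boundary versions of the Bernstein--von Mises (BvM) theorem \citep{bochkina,brunel}, and \citet{marchand} bound their coverage for a scalar that is itself restricted. These BvM theorems are proved by comparing Lebesgue densities, whereas a projected posterior has singular components \citep{everink}. Third, the bootstrap is inconsistent at points of non-differentiability \citep{andrews00,fang}. \citet{kitagawa} show that the posterior of a Lipschitz function merges weakly with its bootstrap law, so that its credible intervals cannot be presumed valid. The bootstrap probability of a region is known not to be uniform at a corner \citep{liu,efron}, and \citet{wml} compute the coverage of bootstrap percentile intervals in one- and two-sample constrained problems.

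For the projected posterior itself, \citet{astfalck} prove a BvM theorem at interior points (their Theorem~6). For a $\mathcal C^2$ submanifold with a unique and globally $\mathcal C^2$ projection, they compare it with the image of a Gaussian law under that projection (their Theorem~7); see \citet{bhaumik} for a related result in differential equation models. They leave the boundary open, and conjecture in their Section~6 that the coverages of the projected and unconstrained equal-tailed intervals differ by $o(1)$. In nonparametric monotone regression, projected intervals have been found to be slightly conservative \citep{chakraborty,wangghosal}.

We supply the boundary theory. Our BvM theorem allows corners, curvature, convex boundaries with no further smoothness, non-unique projections, estimated norms and drifting true values. It contains the interior theorem, and for inner-product norms it gives a Gaussian limit on manifolds. Weak convergence to a projected Gaussian is to be expected from the work above. Convergence in total variation is more delicate, and we show that it fails on curves of class $\mathcal C^{1,\beta}$ for every $\beta<1$. We then determine how much coverage is lost. At a boundary point, under any inner-product norm, the worst-case error of a credible bound with nominal error $u$ is at least $u\{1+\log(1/u)\}$. The Mahalanobis norm attains this value at smooth boundary points, and it is the only norm to do so for every orientation of the boundary. Under this norm, the sharp uniform lower bound for two-sided coverage at a smooth boundary is
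\begin{equation}\label{eqn:constant}
\gamma_\alpha(\infty)=1-\alpha+\frac\alpha2\log\frac\alpha2-\Big(1-\frac\alpha2\Big)\log\Big(1-\frac\alpha2\Big).
\end{equation}
The corresponding bound for the truncated posterior is zero.

Section~\ref{sec:setting} gives the assumptions and an example. Section~\ref{sec:asymptotics} states the BvM theorem and the coverage results, and Section~\ref{sec:cases} applies them. Section~\ref{sec:relax} shows that the conditions of the BvM theorem are needed, and Section~\ref{sec:discussion} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{The Projected Posterior Near the Boundary}\label{sec:setting}

\subsection{Definition}

Let $\Th\subseteq\R^d$ be closed and let $\theta_0\in\Th$. The data $x_{(n)}$ are generated under $\theta_n\in\Th$, where $\theta_n\to\theta_0$ at an arbitrary rate. The usual setting is $\theta_n\equiv\theta_0$. We write $|\cdot|$ and $\dist$ for the Euclidean norm and distance, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $F_\sharp\mu$ for the image of a measure $\mu$ under a map $F$.

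\begin{assumption}\label{ass:set}
There is $c_0\ge0$ such that, for all $x,x'\in\Th$ in a neighborhood of $\theta_0$ and all $t\in[0,1]$,
\[
\dist\big((1-t)x+tx',\Th\big)\le c_0\,t(1-t)|x-x'|^2 .
\]
\end{assumption}

\begin{assumption}\label{ass:norm}
The projection uses the norm $\norm{x}_n=\norm{M_nx}$, where the invertible matrices $M_n$ may depend on the data and $M_n\to I$ in probability. The fixed norm $\norm{\cdot}$ is such that $\frac12\norm{\cdot}^2$ is strongly convex with a Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{ass:bvm}
For some estimator $\hat\theta_n$ and positive definite $\Sigma$, the unconstrained posterior $\Pi_n=\Pi(\cdot\mid x_{(n)})$ satisfies $\E\lVert\Pi_n-\cN(\hat\theta_n,\Sigma/n)\rVert_\TV\to0$, and $\Delta_n=\sqrt n(\hat\theta_n-\theta_n)\Rightarrow Z\sim\cN(0,\Sigma)$.
\end{assumption}

Assumption~\ref{ass:set} is a local form of the property known as positive reach, weak convexity or prox-regularity \citep{federer,vial}. Every convex set satisfies it with $c_0=0$. By Taylor's theorem, so does any set that is locally the image of a convex set under a $\mathcal C^{1,1}$ diffeomorphism, such as a $\mathcal C^{1,1}$ manifold with or without corners. Assumption~\ref{ass:norm} covers every inner-product norm $\norm{x}^2=x^\top Wx$, with $W$ known or consistently estimated. We call $W=\Sigma^{-1}$ the Mahalanobis norm. For $\theta_n\equiv\theta_0$, Assumption~\ref{ass:bvm} is the BvM hypothesis of \citet{astfalck}.

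Let $\mathrm T_n(\theta)$ be a $\norm{\cdot}_n$-nearest point of $\Th$ to $\theta$, with ties broken in any jointly measurable way. The projected posterior is $\tilde\Pi_n=(\mathrm T_n)_\sharp\Pi_n$.

The tangent cone $K$ consists of all limits of $(z_i-\theta_0)/s_i$ with $z_i\in\Th$ and $s_i\downarrow0$. The local constraint sets are $C_n=\sqrt n(\Th-\theta_n)$. For a closed set $D$ we write $C_n\to D$ if $\dist(y,C_n)\to\dist(y,D)$ for all $y$. Since $0\in C_n$, every subsequence has a further subsequence that converges in this sense \citep[Chapter~4]{rw}.

\begin{lemma}\label{lem:sets}
Under Assumption~\ref{ass:set}, $K$ is a closed convex cone, and $C_n\to K$ if $\theta_n\equiv\theta_0$. In general, if $C_n\to D$, then $D$ is convex, $0\in D$ and $D+K=D$.
\end{lemma}

Put
\[
L=K\cap(-K),\qquad S=\mathrm{span}\,K,\qquad k=\dim S-\dim L .
\]
The space $L$ holds the directions in which the parameter can move both ways. We call $k$ the \emph{order} of $\theta_0$. It is $0$ at interior points and on manifolds, and $1$ on a smooth boundary. When the active inequalities have linearly independent gradients, $k$ is their number.

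A Borel map $\psi:\R^d\to\R^m$ is \emph{transversal} if it is continuously differentiable near $\theta_0$ and its derivative $A$ at $\theta_0$ satisfies $AL=\R^m$. For a scalar functional with gradient $a$, this says that $a$ is not orthogonal to $L$, and we then call $a$ transversal too. Unless $L=\{0\}$, almost every $a$ is transversal. Finally, $P_D$ denotes the $\norm{\cdot}$-projection onto a closed convex set $D$.

\subsection{A simple example}\label{sec:example}

Let two means satisfy $\mu_1\le\mu_2$, and suppose that their estimates are independent and normal with variances $\sigma_1^2/n$ and $\sigma_2^2/n$. Take a flat prior and the Mahalanobis norm. With $w=\sigma_2^2/(\sigma_1^2+\sigma_2^2)$, the second coordinate of a projected draw is
\[
\{w\mu_1+(1-w)\mu_2\}+w(\mu_2-\mu_1)_+ ,
\]
a sum of two independent terms. If the true means are equal, the projected posterior probability that $\mu_2$ lies below its true value is, for every $n$,
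\begin{equation}\label{eqn:example}
U_\lambda=\int\Phi(-Z_0-\lambda y_+)\,\varphi(y-Z_1)\dd y .
\end{equation}
Here $\lambda=\sigma_2/\sigma_1$, and $Z_0,Z_1$ are independent standard normal functions of the data. The equal-tailed interval therefore has coverage
\begin{equation}\label{eqn:gamma}
\gamma_\alpha(\lambda)=\PP(\alpha/2\le U_\lambda\le1-\alpha/2).
\end{equation}
The variable $U_0$ is uniform. As $\lambda\to\infty$, $U_\lambda$ decreases to $\Phi(-Z_0)\Phi(-Z_1)$, a product of two independent uniforms. A product of $k+1$ independent uniforms has distribution function
\[
G_k(u)=u\sum_{i=0}^k\frac{\{\log(1/u)\}^i}{i!},
\]
so $\gamma_\alpha(\lambda)\to G_1(1-\alpha/2)-G_1(\alpha/2)$, which is \eqref{eqn:constant}.

\section{Asymptotic Results}\label{sec:asymptotics}

Assumptions~\ref{ass:set}--\ref{ass:bvm} are in force throughout this section.

\subsection{Bernstein--von Mises Theorem}

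\begin{theorem}\label{the:bvm}
Suppose that $C_n\to D$, and let $\psi$ be transversal with derivative $A$. Then
\begin{equation}\label{eqn:bvm}
\E\norm{\tilde\Pi_n\big(\sqrt n\{\psi(\theta)-\psi(\theta_n)\}\in\cdot\,\big)-(AP_D)_\sharp\,\cN(\Delta_n,\Sigma)}_\TV\longrightarrow0 .
\end{equation}
In particular, \eqref{eqn:bvm} holds with $D=K$ when $\theta_n\equiv\theta_0$.
\end{theorem}

The two laws in \eqref{eqn:bvm} are images under different maps, so contraction of total variation under a common map does not give the result. The main step is to show that the derivatives of the rescaled projections converge strongly along $L$.

For an inner-product norm $P_L$ is linear, and
\begin{equation}\label{eqn:split}
P_K=P_L+P_{K_0},\qquad K_0=K\cap\ker P_L .
\end{equation}
The cone $K_0$ contains no line, and $K_0=\{0\}$ exactly when $k=0$.

\begin{corollary}\label{cor:gauss}
Let $\theta_n\equiv\theta_0$, let $\norm\cdot$ be an inner-product norm, and let $\psi$ be transversal with $AK_0=\{0\}$. Then
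\[
\E\norm{\psi_\sharp\tilde\Pi_n-\cN\Big(\psi(\mathrm T_n\hat\theta_n),\,n^{-1}AP_L\Sigma P_L^\top A^\top\Big)}_\TV\longrightarrow0 .
\]
\end{corollary}

At an interior point, where the norm plays no role, taking $\psi$ to be the identity gives Theorem~6 of \citet{astfalck}. On a manifold, taking $\psi$ to be a chart gives a Gaussian form of their Theorem~7, with local $\mathcal C^{1,1}$ regularity and no condition on the projection.

\subsection{Frequentist coverage}

From now on $\psi$ is scalar and transversal with gradient $a$, and $u=\alpha/2\in(0,1/2)$. Let $q_{n,u}$ be the $u$-quantile of $\psi_\sharp\tilde\Pi_n$, and let $I_n=[q_{n,u},q_{n,1-u}]$. Write $\Gamma_B(z)=\cN(z,\Sigma)(B)$.

\begin{corollary}\label{cor:coverage}
Suppose that $C_n\to D$, and put $U=\Gamma_B(Z)$ with $B=\{y:a^\top P_Dy\le0\}$. Then $U$ has no atoms, and
\[
\PP\{\psi(\theta_n)<q_{n,u}\}\to\PP(U<u),\qquad \PP\{\psi(\theta_n)\in I_n\}\to\PP(u\le U\le1-u).
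\]
The open interval has the same limiting coverage.
\end{corollary}

When $D=K$ we denote these limits by $p_u(a)$ and $c_\alpha(a)$. The limiting error of the upper credible bound is $p_u(-a)$. Suprema and infima over $a$ are taken over transversal vectors. The unconstrained interval has limiting coverage $1-\alpha$, so the conjecture of \citet{astfalck} asserts that $c_\alpha(a)=1-\alpha$.

\begin{theorem}\label{the:conjecture}
Let $\norm\cdot$ be an inner-product norm and let $L\ne\{0\}$. If $k=0$, then $p_u(a)=u$ and $c_\alpha(a)=1-\alpha$ for every transversal $a$. If $k\ge1$, then
\[
\sup_a p_u(a)\ge G_1(u)=u\{1+\log(1/u)\}.
\]
Hence, for each $\alpha<2/\mathrm e$, the conjecture holds for all transversal functionals at $\theta_0$ if and only if $K$ is a linear space.
\end{theorem}

The conjecture is phrased for open intervals, and so fails trivially at the endpoint of $[0,\infty)$, where closing the interval restores coverage. The failure in Theorem~\ref{the:conjecture} is of a different kind: the limiting marginal posterior has a density, and the closed interval undercovers.

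For the Mahalanobis norm, the worst case is governed by the single random variable
\[
V=\Gamma_N(Z),\qquad N=\{y:P_Ky\in L\}.
\]
For a polyhedron, $V$ is the limit in law of the projected posterior mass of the smallest face containing $\theta_0$.

\begin{theorem}\label{the:worst}
Let $\norm\cdot$ be the Mahalanobis norm and let $L\ne\{0\}$. Then
\[
\sup_a p_u(a)=\E\min\Big(1,\frac uV\Big),
\]
and
\begin{equation}\label{eqn:twosided}
\E\min\Big(1,\frac uV\Big)\le1-\inf_a c_\alpha(a)\le\E\min\Big\{1,\frac{u}{\min(V,1/2)}\Big\}.
\end{equation}
\end{theorem}

The two sides of \eqref{eqn:twosided} differ by $u\,\E(2-1/V)_+$.

\begin{corollary}\label{cor:corner}
In Theorem~\ref{the:worst}, let $K=\{x:\nu_i^\top x\ge0,\ i=1,\dots,k\}$ with $\nu_1,\dots,\nu_k$ linearly independent. If $\nu_i^\top\Sigma\nu_l\le0$ for all $i\ne l$, then $\sup_ap_u(a)\le G_k(u)$, with equality when these covariances vanish. If instead $k=2$ and the correlation of $\nu_1^\top Z$ and $\nu_2^\top Z$ tends to one, then $\inf_ac_\alpha(a)\to0$.
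\end{corollary}

For $k=1,2,3,4$ uncorrelated active constraints, \eqref{eqn:twosided} determines the worst-case coverage of a $95\%$ interval to two decimals. It is $0.88$, $0.71$, $0.50$ and $0.31$, respectively.

\subsection{Uniform coverage at a smooth boundary}

Pointwise limits can hide worse behavior at true values within $O(n^{-1/2})$ of the boundary. The next theorem rules this out when $k\le1$. Define $\lambda(a)\ge0$ by
\[
1+\lambda(a)^2=\frac{\mathrm{var}(a^\top P_SZ)}{\mathrm{var}(a^\top P_LZ)} .
\]
This ratio is the gain in precision from knowing that the active inequality is an equality.

\begin{theorem}\label{the:uniform}
For every $\alpha\in(0,1)$, the function $\gamma_\alpha$ in \eqref{eqn:gamma} decreases strictly from $\gamma_\alpha(0)=1-\alpha$ to the limit \eqref{eqn:constant}. Let $\norm\cdot$ be the Mahalanobis norm and let $k\le1$.
\begin{enumerate}
\item[(i)] We have $c_\alpha(a)=\gamma_\alpha(\lambda(a))$. If $k=1$, then $\inf_ac_\alpha(a)=\gamma_\alpha(\infty)$.
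\item[(ii)] Suppose that $\Th\subseteq\theta_0+S$, as holds when $\Th$ is convex or $S=\R^d$. Then, however $\theta_n$ approaches $\theta_0$,
\[
\liminf_{n\to\infty}\PP\{\psi(\theta_n)\in I_n\}\ge\gamma_\alpha(\lambda(a)).
\]
\item[(iii)] Let $\mathcal K\subseteq\Th$ be compact. Suppose that the hypotheses of (ii) hold at each $\theta\in\mathcal K$, along every sequence in $\mathcal K$ converging to it, and let $\lambda_\theta$ be the corresponding value of $\lambda(a)$. Then
\[
\lim_{n\to\infty}\,\inf_{\theta\in\mathcal K}\PP_\theta\{\psi(\theta)\in I_n\}=\inf_{\theta\in\mathcal K}\gamma_\alpha(\lambda_\theta)\ge\gamma_\alpha(\infty).
\]
\end{enumerate}
\end{theorem}

So at a smooth boundary the interval undercovers, at every level, whenever the constraint is informative about the functional. The loss is bounded: nominal levels $0.90$, $0.95$ and $0.99$ give $\gamma_\alpha(\infty)\approx0.7989$, $0.8825$ and $0.9685$. A credibility of $98.3\%$ guarantees uniform asymptotic coverage of $95\%$, whatever the dimension, covariance and transversal functional.

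The truncated posterior has no such guarantee. If $\Th$ is convex, $K$ is a half-space and $\theta_n\equiv\theta_0$, its local limit is $\cN(\Delta_n,\Sigma)$ conditioned on $K$ \citep[compare][Theorem~3]{brunel}. The variable \eqref{eqn:example} is then replaced by
\[
\Phi(Z_1)^{-1}\int_0^\infty\Phi(-Z_0-\lambda y)\,\varphi(y-Z_1)\dd y .
\]
This tends to zero as $\lambda\to\infty$, and so does the coverage.

\subsection{Choosing the norm}

\citet{astfalck} motivate the Mahalanobis norm geometrically, and \citet{freyberger} show that it minimizes risk when exactly one inequality binds. It is also optimal for coverage. For $d=2$ and $\Sigma=I$, let $Q_u(\vartheta)=\PP\{\Gamma_B(Z)<u\}$, where $B$ is a wedge with vertex $0$ and opening $\vartheta\in(0,\pi]$.

\begin{theorem}\label{the:norm}
Let $d\ge2$ and $K=\{x:\nu^\top x\ge0\}$ with $\nu\neq0$, and let $\norm\cdot$ be any norm as in Assumption~\ref{ass:norm}. Let $v$ minimize $\norm v$ subject to $\nu^\top v=1$, and let $\omega\in[0,\pi/2)$ be the angle between $v$ and $\Sigma\nu$ in the Mahalanobis inner product. Then
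\[
\sup_ap_u(a)=Q_u(\pi/2-\omega).
\]
The function $Q_u$ is strictly decreasing, with $Q_u(0+)=1$ and $Q_u(\pi/2)=G_1(u)$. The smallest possible value $G_1(u)$ is attained for every $\nu$ if and only if $\norm\cdot$ is a multiple of the Mahalanobis norm.
\end{theorem}

In particular, Euclidean projection can have coverage arbitrarily close to zero at a smooth boundary when $\Sigma$ is ill conditioned.

\section{Case Studies}\label{sec:cases}

\subsection{Case Study 1: Ordered means}

Consider $d$ independent groups with means $\mu_1\le\dots\le\mu_d$, so that $\Sigma$ is diagonal, and use the Mahalanobis norm. The order $k$ is the number of adjacent ties, and $L$ consists of the vectors that are constant on each tied block. Every group mean is therefore transversal at every point, and Theorem~\ref{the:bvm} applies throughout the constraint set. Successive differences are non-positively correlated, so each one-sided error is at most $G_k(u)$. With exactly one tie, between groups $i$ and $i+1$, the interval for $\mu_{i+1}$ has limiting coverage $\gamma_\alpha(\sigma_{i+1}/\sigma_i)<1-\alpha$. Thus the conjecture already fails for two groups with equal variances.

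\subsection{Case Study 2: Directional parameters}

Projection onto a sphere or a Stiefel manifold is neither unique nor continuous at the origin, so it is not globally $\mathcal C^2$. These sets do satisfy Assumption~\ref{ass:set}, with $k=0$. Under any inner-product norm, Corollary~\ref{cor:gauss} gives a Gaussian limit and Theorem~\ref{the:conjecture} gives exact coverage. If a direction in $\R^3$ is further confined to a spherical cap, the rim has order one, and Theorem~\ref{the:uniform}(i) gives the coverage there.

\section{Relaxations and Extensions}\label{sec:relax}

\subsection{Non-transversal functionals}

Transversality is exactly the condition on $A$ under which \eqref{eqn:bvm} holds for all functionals with that derivative.

\begin{proposition}\label{prop:transversal}
Let Assumptions~\ref{ass:set}--\ref{ass:bvm} hold with $\theta_n\equiv\theta_0$, an inner-product norm and $L\ne\{0\}$. If $AL\ne\R^m$, then \eqref{eqn:bvm} fails for some quadratic map $\psi$ with derivative $A$ at $\theta_0$.
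\end{proposition}

\subsection{Rough constraint sets}

The $\mathcal C^{1,1}$ regularity allowed by Assumption~\ref{ass:set} is the threshold on the H\"older scale.

\begin{proposition}\label{prop:rough}
For each $\beta\in(0,1)$ there is a function of class $\mathcal C^{1,\beta}$ whose graph $\Th\subset\R^2$ has the following property. Let Assumption~\ref{ass:bvm} hold with $\theta_n\equiv\theta_0\in\Th$, project in the Euclidean norm, and let $\psi$ be the first coordinate. Then $K$ is a line and $\psi$ is transversal, but the left side of \eqref{eqn:bvm} tends to one.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The projected posterior has a total variation limit at boundary points, but its credible intervals are not calibrated there. At a smooth boundary, the Mahalanobis norm keeps the loss bounded and a fixed change of level repairs it. At corners, no change of level works for all cones.

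Some questions remain. For $k\ge2$ we have found the worst one-sided error exactly, but the worst two-sided coverage only up to the gap in \eqref{eqn:twosided}, and both statements are pointwise in $\theta_0$. Assumption~\ref{ass:norm} excludes the $\ell_1$ and $\ell_\infty$ norms. Assumption~\ref{ass:bvm} fixes the dimension and requires the unconstrained model to be regular, which excludes, for example, a multinomial cell with probability zero.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Assumption~\ref{ass:set} rescales as follows. For $x,x'\in C_n$ in a fixed bounded set and $n$ large,
\begin{equation}\label{eqn:rescaled}
\dist\big(x+t(x'-x),C_n\big)\le c_0n^{-1/2}\,t\,|x-x'|^2,\qquad t\in[0,1].
\end{equation}
Hence every limit $D$ is convex, and clearly $0\in D$.

Let $v\in K$, so that $v=\lim v_i$ with $v_i=(z_i-\theta_0)/s_i$. Let $w_n\in C_n$ be bounded, and put $x_n=\theta_n+w_n/\sqrt n$, so that $x_n\to\theta_0$. Fix a large $i$ and apply Assumption~\ref{ass:set} to $x_n$ and $z_i$ with $t=1/(s_i\sqrt n)$. This gives
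\[
\dist\big(w_n+(z_i-x_n)/s_i,\,C_n\big)\le c_0|z_i-x_n|^2/s_i .
\]
Thus $\limsup_n\dist(w_n+v,C_n)\le|v-v_i|+c_0s_i|v_i|^2$, and the right side tends to zero as $i\to\infty$. Taking $w_n\to w\in D$ shows that $D+K=D$. If $\theta_n\equiv\theta_0$, every subsequential limit of $C_n$ is contained in $K$ by definition, and contains $0+K$. So $C_n\to K$, and the cone $K$ is closed and convex.
\end{proof}

Let $P_n(y)=\sqrt n\{\mathrm T_n(\theta_n+y/\sqrt n)-\theta_n\}$, which is a $\norm\cdot_n$-nearest point of $C_n$ to $y$. Parts (i) and (ii) of the next lemma are of a classical type \citep{federer,geyer}. Part (iii) adapts the monotonicity argument used for elliptic equations to pass from weak to strong convergence of gradients.

\begin{lemma}\label{lem:projection}
Suppose that $C_n\to D$ and that $M_n\to I$ is deterministic. On every closed ball,
\begin{enumerate}
\item[(i)] $P_n\to P_D$ uniformly;
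\item[(ii)] for large $n$, $P_n$ is Lipschitz with a constant that does not depend on $n$;
\item[(iii)] for each $e\in L$, the directional derivative $\partial_eP_n$ converges to $e$ in mean square with respect to Lebesgue measure.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_n(y)=y-P_n(y)$. Since $0\in C_n$, we have $\norm{r_n(y)}_n\le\norm y_n$, so $r_n$ and $P_n$ are uniformly bounded on balls. If $y_n\to y$, every limit point of $P_n(y_n)$ is a nearest point of $D$ to $y$. That point is unique because $D$ is convex and the norm is strictly convex. Hence $P_n(y_n)\to P_D(y)$, which proves (i).

Let $j_n$ and $j$ be the gradients of $\frac12\norm\cdot_n^2$ and $\frac12\norm\cdot^2$. Then $j_n(r)=M_n^\top j(M_nr)\to j(r)$ locally uniformly. For large $n$ the $j_n$ are uniformly Lipschitz, and $\{j_n(r)-j_n(r')\}^\top(r-r')\ge\kappa|r-r'|^2$ for a fixed $\kappa>0$.

Take $y,y'$ in a ball, with projections $x,x'$ and residuals $r,r'$. By \eqref{eqn:rescaled} there is $x_t\in C_n$ within $c_0n^{-1/2}t|x-x'|^2$ of $x+t(x'-x)$. As $t\downarrow0$,
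\[
0\le\tfrac12\norm{y-x_t}_n^2-\tfrac12\norm{y-x}_n^2=-j_n(r)^\top(x_t-x)+O(t^2).
\]
Hence $j_n(r)^\top(x'-x)\le c_0n^{-1/2}|j_n(r)|\,|x-x'|^2$. Adding the same inequality with the two points exchanged gives
\[
\{j_n(r)-j_n(r')\}^\top(x'-x)\le\epsilon_n|x-x'|^2,\qquad \epsilon_n=O(n^{-1/2}).
\]
Substitute $x'-x=(r-r')-(y-y')$. For large $n$ we obtain
\begin{equation}\label{eqn:monotone}
\tfrac\kappa2|r-r'|^2\le\{j_n(r)-j_n(r')\}^\top(y-y')+2\epsilon_n|y-y'|^2 .
\end{equation}
Since the $j_n$ are uniformly Lipschitz, (ii) follows.

Now take $y'=y+te$ in \eqref{eqn:monotone}, divide by $t^2$ and let $t\to0$. By Rademacher's theorem,
\[
\tfrac\kappa2|\partial_er_n|^2\le\partial_e\{e^\top j_n(r_n)\}+2\epsilon_n|e|^2
\]
almost everywhere in the ball. The ball is arbitrary, so we may multiply by a smooth compactly supported $\zeta\ge0$ and integrate by parts. By (i),
\[
\limsup_n\frac\kappa2\int\zeta\,|\partial_er_n|^2\dd y\le-\int e^\top j(y-P_Dy)\,\partial_e\zeta(y)\dd y .
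\]
Lemma~\ref{lem:sets} gives $D+L=D$, and hence
\begin{equation}\label{eqn:equivariant}
P_D(y+e)=P_D(y)+e,\qquad e\in L .
\end{equation}
So $y-P_Dy$ is constant along $e$, and the last integral vanishes. This proves (iii).
\end{proof}

The next lemma is a version of results of \citet{davydov} and \citet{abp}. We include a short proof.

\begin{lemma}\label{lem:tv}
Let $\Psi_n:\R^d\to\R^d$ be Borel. Suppose that, on every ball, $\Psi_n$ is Lipschitz for large $n$, $\Psi_n$ converges uniformly to the identity, and $\det\nabla\Psi_n\to1$ in mean. If $\mu$ is a probability measure with a continuous density $f$, then $\lVert(\Psi_n)_\sharp\mu-\mu\rVert_\TV\to0$.
\end{lemma}

\begin{proof}
Let $\mathbb B_\rho$ be the closed ball of radius $\rho$ about $0$. For large $n$ and any $x\in\mathbb B_\rho$, the map $y\mapsto x+y-\Psi_n(y)$ sends $\mathbb B_{\rho+1}$ into itself. Brouwer's theorem then gives $\Psi_n(\mathbb B_{\rho+1})\supseteq\mathbb B_\rho$. By the area formula, for every Borel set $E$,
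\begin{align*}
\mu(E\cap\mathbb B_\rho)&\le\int_{\mathbb B_{\rho+1}\cap\Psi_n^{-1}(E)}f(\Psi_n)\,|\det\nabla\Psi_n|\dd y\\
&\le\mu(\Psi_n^{-1}(E))+\int_{\mathbb B_{\rho+1}}\big|f(\Psi_n)|\det\nabla\Psi_n|-f\big|\dd y .
\end{align*}
The last integral tends to zero and does not involve $E$. So the upper limit of the total variation distance is at most $1-\mu(\mathbb B_\rho)$, and we let $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:bvm}]
Put $F=AP_D$ and $F_n(y)=\sqrt n\{\psi(\theta_n+P_n(y)/\sqrt n)-\psi(\theta_n)\}$. The first law in \eqref{eqn:bvm} is the image under $F_n$ of the unconstrained posterior of $\sqrt n(\theta-\theta_n)$. By Assumption~\ref{ass:bvm}, it suffices to show that
\begin{equation}\label{eqn:goal}
\norm{(F_n)_\sharp\cN(\Delta_n,\Sigma)-F_\sharp\cN(\Delta_n,\Sigma)}_\TV\to0\quad\text{in probability}.
\end{equation}

Suppose first that $M_n\to I$ and $\Delta_n\to z$ are deterministic. By transversality there is a $d\times m$ matrix $R$ with columns in $L$ and $AR=I_m$. By \eqref{eqn:equivariant}, $F(y+Rt)=F(y)+t$ for $t\in\R^m$. Therefore
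\[
F_n=F\circ\Psi_n,\qquad \Psi_n(y)=y+R\{F_n(y)-F(y)\}.
\]
Fix a ball. By Lemma~\ref{lem:projection} and the continuity of the derivative of $\psi$, the $F_n$ are eventually uniformly Lipschitz there, $F_n\to F$ uniformly, and $(\nabla F_n)R\to AR=I_m$ in mean square. Since $(\nabla F)R=I_m$, Sylvester's determinant identity gives
\[
\det\nabla\Psi_n=\det\{I_m+(\nabla F_n-\nabla F)R\}=\det\{(\nabla F_n)R\}
\]
almost everywhere. This is bounded and converges to one in measure, so Lemma~\ref{lem:tv} applies. With $\mu=\cN(z,\Sigma)$, the distance in \eqref{eqn:goal} is at most
\[
2\norm{\cN(\Delta_n,\Sigma)-\mu}_\TV+\norm{(\Psi_n)_\sharp\mu-\mu}_\TV\to0 .
\]

In general, choose $\delta_n\to0$ with $\PP(|M_n-I|>\delta_n)\to0$. The argument above applies along any subsequence. The convergence is therefore uniform over $|M_n-I|\le\delta_n$, over $\Delta_n$ in a bounded set, and over the choice of nearest points. Since $\Delta_n$ is tight, \eqref{eqn:goal} follows.
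\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
By \eqref{eqn:split}, $AP_K=AP_L$, which is linear and onto. The limit in \eqref{eqn:bvm} is thus the non-degenerate law $\cN(AP_L\Delta_n,AP_L\Sigma P_L^\top A^\top)$. Its mean differs by $o_\PP(1)$ from $F_n(\Delta_n)=\sqrt n\{\psi(\mathrm T_n\hat\theta_n)-\psi(\theta_0)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Take $e\in L$ with $a^\top e=1$, so that $F=a^\top P_D$ satisfies $F(y+te)=F(y)+t$. Integrating along lines parallel to $e$ shows that $F_\sharp\cN(z,\Sigma)$ has a positive density. Hence $\Gamma_B(z+te)=\cN(z,\Sigma)(F\le-t)$ is strictly decreasing in $t$, and $U$ has no atoms.

Let $U_n^+$ and $U_n^-$ be the $\tilde\Pi_n$-probabilities of $\{\psi\le\psi(\theta_n)\}$ and $\{\psi<\psi(\theta_n)\}$. By Theorem~\ref{the:bvm} both equal $\Gamma_B(\Delta_n)+o_\PP(1)$, and so both converge in law to $U$. The claims follow from the inclusions, valid for $s\in(0,1)$,
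\[
\{U_n^+<s\}\subseteq\{\psi(\theta_n)<q_{n,s}\}\subseteq\{\psi(\theta_n)\le q_{n,s}\}\subseteq\{U_n^-\le s\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:conjecture}]
If $k=0$, then $B$ is a half-space with $0$ on its boundary, and $U$ is uniform.

Let $k\ge1$. Choose $a_0\ne0$ with $a_0^\top P_L=a_0^\top$. Since the closed convex cone $K_0$ contains no line, there is $b$ with $b^\top P_L=0$ and $b^\top x>0$ on $K_0\setminus\{0\}$. The vector $a=a_0+\lambda b$ is transversal, and by \eqref{eqn:split}
\[
a^\top P_Ky=a_0^\top y+\lambda\, b^\top P_{K_0}y .
\]
As $\lambda\uparrow\infty$, the set $B$ decreases to $B_\infty=N\cap\{a_0^\top y\le0\}$, where
\begin{equation}\label{eqn:polar}
N=\{y:P_{K_0}y=0\}=\{y:x^\top Wy\le0\text{ for all }x\in K_0\}.
\end{equation}
Consequently
\begin{equation}\label{eqn:limitB}
p_u(a_0+\lambda b)\uparrow\PP\{\Gamma_{B_\infty}(Z)<u\}.
\end{equation}

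Fix $x_0\in K_0\setminus\{0\}$. Let $\xi_1(y)$ and $\xi_2(y)$ be the positive multiples of $x_0^\top Wy$ and $a_0^\top y$ that have unit variance under $\cN(0,\Sigma)$. They are not proportional, because only the first vanishes on $L$. Changing the sign of $a_0$ if needed, we may assume that their correlation $r$ lies in $(-1,0]$. Put $\xi_3=(\xi_2-r\xi_1)/\sqrt{1-r^2}$, which has unit variance and is uncorrelated with $\xi_1$. Then $B_\infty\subseteq\{\xi_1\le0,\ \xi_3\le0\}$, so
\[
\Gamma_{B_\infty}(Z)\le\Phi(-\xi_1(Z))\,\Phi(-\xi_3(Z)).
\]
The right side is a product of independent uniforms, so the limit in \eqref{eqn:limitB} is at least $G_1(u)$. Finally $c_\alpha(a)\le1-p_u(a)$, and $G_1(u)>2u$ when $u<1/\mathrm e$.
\end{proof}

\begin{lemma}\label{lem:mixture}
Let $\mu$ be a probability measure on $\R$ with $\mu(\{0\})\ge v$, where $0<v\le1/2$. Put $H(x)=\int\Phi(x-t)\dd\mu(t)$ and let $X\sim\cN(0,1)$. Then $\PP\{H(X)\notin[u,1-u]\}\le u/v$.
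\end{lemma}

\begin{proof}
Let $x_1=H^{-1}(u)$ and $x_2=H^{-1}(1-u)$, so that the probability in question is $\Phi(x_1)+\Phi(-x_2)$. Define
\[
f(t)=w\,\Phi(x_1-t)+(1-w)\,\Phi(t-x_2),\qquad w=\frac{\varphi(x_1)}{\varphi(x_1)+\varphi(x_2)} .
\]
Then $\int f\dd\mu=u$. The ratio $\varphi(t-x_2)/\varphi(t-x_1)$ increases in $t$ and $f'(x_1+x_2)=0$, so $f$ is smallest at $x_1+x_2$. Therefore
\[
u\ge vf(0)+(1-v)f(x_1+x_2)\ge v\{f(0)+f(x_1+x_2)\}=v\{\Phi(x_1)+\Phi(-x_2)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:worst}]
After a linear change of coordinates, $\Sigma=W=I$. Put $y_0=a^\top P_Ly/|P_La|$ and $y_\perp=y-P_Ly$. By \eqref{eqn:split},
\[
a^\top P_Ky=|P_La|\{y_0+g(y_\perp)\},\qquad g=a^\top P_{K_0}/|P_La| .
\]
Thus $U=\int\Phi(-Z_0-t)\dd\mu(t)$, where $\mu$ is the law of $g$ under the standard normal distribution on $L^\perp$ shifted to $Z_\perp$. Both $\mu$ and $V$ are functions of $Z_\perp$, which is independent of $Z_0\sim\cN(0,1)$. Since $g$ vanishes on $N$, we have $\mu(\{0\})\ge V$. Also $V>0$, because by \eqref{eqn:polar} $N$ is the polar of a cone containing no line, and so has interior points.

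It follows that $U\ge V\Phi(-Z_0)$, and so $p_u(a)\le\E\min(1,u/V)$. For $k\ge1$ the bound is approached in \eqref{eqn:limitB}, where now $\Gamma_{B_\infty}(Z)=V\Phi(-Z_0)$. For $k=0$ it is an equality, with $V=1$. The lower bound in \eqref{eqn:twosided} follows from $1-c_\alpha(a)\ge p_u(a)$. The upper bound is Lemma~\ref{lem:mixture}, applied conditionally on $Z_\perp$ with $v=\min(V,1/2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corner}]
Take $\Sigma=W=I$, so that $N=L-\mathrm{cone}(\nu_1,\dots,\nu_k)$. Let $e_1,\dots,e_k$ be the Gram--Schmidt orthonormalization of $\nu_1,\dots,\nu_k$. We claim that $e_l\in\mathrm{cone}(\nu_1,\dots,\nu_l)$. If this holds for all $i<l$, then $\nu_l^\top e_i\le0$ for those $i$. The claim for $l$ follows because $e_l$ is a positive multiple of $\nu_l-\sum_{i<l}(\nu_l^\top e_i)e_i$.

Hence $N\supseteq\{y:e_i^\top y\le0,\ i\le k\}$ and $V\ge\prod_{i\le k}\Phi(-e_i^\top Z)$, with equality when the $\nu_i$ are orthogonal. Since $\E\min(1,u/V)=\PP\{V\Phi(-Z_0)<u\}$, the first statement follows. For $k=2$ and correlation $r$, the set $N\cap L^\perp$ is a wedge of opening $\arccos r$. So $V\to0$ in probability as $r\to1$.
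\end{proof}

For Theorem~\ref{the:uniform} we must compare two-sided coverages. Inclusion of sets does not suffice, because shrinking $B$ raises one tail error and lowers the other. The next lemma shows that the first effect dominates when the moving part of the boundary lies on a supporting line through the origin. For a continuous function $g$ and $z=(z_0,z_1)$, put
\[
U[g](z)=\int\Phi\{-z_0-g(y)\}\,\varphi(y-z_1)\dd y,\qquad c[g](s)=\PP\{s\le U[g](Z_0,Z_1)\le1-s\},
\]
with $Z_0,Z_1$ independent standard normal. Since $U[g]$ is strictly decreasing in $z_0$, the function $c[g]$ is continuous on $(0,1/2)$.

\begin{lemma}\label{lem:rotation}
Let $g:\R\to\R$ be continuous and non-decreasing, and put $g_\tau(y)=\max\{g(y),\tau y\}$ and $J_\tau=\{y:\tau y>g(y)\}$. Let $0\le\tau_1<\tau_2$, and suppose that $g(y)-\tau y$ takes both signs for each $\tau\in(\tau_1,\tau_2)$. If $J_\tau\subseteq(0,\infty)$ for all these $\tau$, then $c[g_{\tau_2}](u)<c[g_{\tau_1}](u)$. If $J_\tau\subseteq(-\infty,0)$ for all these $\tau$, then $c[g_{\tau_2}](u)>c[g_{\tau_1}](u)$.
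\end{lemma}

\begin{proof}
Let $\zeta\ge0$ be continuous with compact support in $(0,1/2)$, and put $\chi(w)=\int_0^{\min(w,1-w)}\zeta(s)\dd s$. Then $\E\chi(U[g_\tau])=\int\zeta(s)\,c[g_\tau](s)\dd s$. For fixed $y$, the map $\tau\mapsto g_\tau(y)$ is Lipschitz, with derivative $y\,1\{y\in J_\tau\}$ for almost every $\tau$. Let $\varphi_2$ be the standard normal density on $\R^2$. The chain rule and Fubini's theorem give
\begin{equation}\label{eqn:flux}
\int\zeta(s)\{c[g_{\tau_2}](s)-c[g_{\tau_1}](s)\}\dd s=-\int_{\tau_1}^{\tau_2}\!\int_{J_\tau}y\,\Omega(\tau,y)\dd y\dd\tau,
\end{equation}
where
\[
\Omega(\tau,y)=\int\chi'\big(U[g_\tau](z)\big)\,\varphi_2(z)\,\varphi_2\big(z-(-\tau y,y)\big)\dd z .
\]

Fix $\tau\in(\tau_1,\tau_2)$. Put $\sigma=\sqrt{1+\tau^2}$ and use the orthonormal basis $e_1=(1,\tau)/\sigma$, $e_2=(-\tau,1)/\sigma$. Along each line parallel to $e_1$, the function $y_0+g_\tau(y_1)$ increases strictly from $-\infty$ to $\infty$. On the line $\R e_2$ it is non-negative, and it is positive on an interval. Hence
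\[
\{y_0+g_\tau(y_1)\le0\}=\{te_1+\eta'e_2:t\le-\delta(\eta')\}
\]
for a finite function $\delta\ge0$ that is positive on an interval. For $z=-xe_1+\eta e_2$ we obtain
\[
U[g_\tau](z)=H(x):=\int\Phi\{x-\delta(\eta')\}\,\varphi(\eta'-\eta)\dd\eta' ,
\]
and the product of the two densities in $\Omega$ is $\varphi(x)^2\varphi(\eta)\varphi(\eta-\sigma y)$. Write $x_s=H^{-1}(s)$ and substitute $s=H(x)$. Since $\chi'(s)=-\chi'(1-s)=\zeta(s)$ for $s<1/2$,
\begin{gather*}
\Omega(\tau,y)=\int\varphi(\eta)\varphi(\eta-\sigma y)\int_0^{1/2}\zeta(s)\,\Lambda(\tau,\eta,s)\dd s\dd\eta,\\
\Lambda(\tau,\eta,s)=\frac{\varphi(x_s)^2}{H'(x_s)}-\frac{\varphi(x_{1-s})^2}{H'(x_{1-s})} .
\end{gather*}

We claim that $\Lambda>0$ for $s<1/2$. First, $H\le\Phi$ gives $x_s+x_{1-s}\ge0$. Together with $x_s<x_{1-s}$, this implies $\varphi(x_s)\ge\varphi(x_{1-s})$. Second,
\[
\frac{H'(x)}{\varphi(x)}=\int\exp\{x\delta(\eta')-\delta(\eta')^2/2\}\,\varphi(\eta'-\eta)\dd\eta'
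\]
is strictly increasing in $x$. Multiplying the two comparisons proves the claim.

Now let $\zeta$ run through an approximate identity at $u$. The left side of \eqref{eqn:flux} tends to $c[g_{\tau_2}](u)-c[g_{\tau_1}](u)$. On the right, $y$ has constant sign, and $\Lambda$ is positive and continuous in $s$. So the right side has the sign of $-y$, and by Fatou's lemma it stays bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:uniform}]
Take $g=0$ in Lemma~\ref{lem:rotation}. Then $J_\tau=(0,\infty)$ and $c[g_\tau](u)=\gamma_\alpha(\tau)$, so $\gamma_\alpha$ is strictly decreasing. Its end values were found in Section~\ref{sec:example}.

Take $\Sigma=W=I$ and write $\lambda=\lambda(a)$. For (i) we have $D=K$. For (ii), pass to a subsequence along which the lower limit is attained and $C_n\to D$. In both cases $0\in D\subseteq S$ and $D+K=D$. If $k=0$, this forces $D=L$, so the limiting coverage is $1-\alpha$, and $\lambda=0$.

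If $k=1$, then $K=L+[0,\infty)\nu$ for a unit vector $\nu\perp L$. Hence $D=\{x\in S:\nu^\top x\ge-h\}$ for some $h\in[0,\infty]$, and $\lambda=|a^\top\nu|/|P_La|$. Replacing $a$ by $-a$ replaces $U$ by $1-U$, so we may assume that $a^\top\nu\ge0$. With $y_0=a^\top P_Ly/|P_La|$ and $y_1=\nu^\top y$,
\[
a^\top P_Dy=|P_La|\{y_0+g(y_1)\},\qquad g(y)=\lambda\max(y,-h).
\]
By Corollary~\ref{cor:coverage} the limiting coverage is $c[g](u)$. This equals $\gamma_\alpha(\lambda)$ if $h=0$ or $\lambda=0$. Since $\lambda(a)$ takes all values in $[0,\infty)$, (i) follows.

If $h>0$ and $\lambda>0$, apply Lemma~\ref{lem:rotation} to this $g$ with $\tau_1=0$ and $\tau_2=\lambda$. Here $J_\tau=(-\lambda h/\tau,0)$, and $g(y)>\tau y$ for $y>0$. Moreover $g_0(y)=\lambda y_+$ and $g_\lambda=g$. So $c[g](u)>\gamma_\alpha(\lambda)$, which proves (ii).

For (iii), part (i) shows that the upper limit is at most $\gamma_\alpha(\lambda_\theta)$ for each $\theta\in\mathcal K$. For the lower limit, choose $\theta_n\in\mathcal K$ whose coverage is within $1/n$ of the infimum. Pass to a subsequence along which the lower limit is attained and $\theta_n$ converges, and apply (ii).
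\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:norm}]
Take $\Sigma=I$ and $|\nu|=1$. Then $v=\nu+v_L$ with $v_L\in L$ and $|v_L|=\tan\omega$, and $P_Ky=y+(-\nu^\top y)_+\,v$. Scale $a$ so that $a=s\nu+a_L$ with $a_L\in L$ and $|a_L|=1$. Put
\[
b=a-(a^\top v)\nu=a_L-(a_L^\top v_L)\nu .
\]
If $a^\top v\le0$, then $B\supseteq\{a^\top y\le0\}$ and $p_u(a)\le u=Q_u(\pi)$. Otherwise $a^\top P_Ky=\max(a^\top y,b^\top y)$. Then $B$ is the product of $\R^{d-2}$ and a wedge of opening
\[
\pi-\arctan s-\arctan(a_L^\top v_L)>\pi/2-\omega .
\]
The opening decreases to $\pi/2-\omega$ when $a_L^\top v_L=|v_L|$ and $s\uparrow\infty$. Monotone convergence, as in \eqref{eqn:limitB}, gives the formula for the supremum.

If $B\subsetneq B'$ are closed wedges, then $\Gamma_B<\Gamma_{B'}$ everywhere. The continuous function $(\Gamma_B+\Gamma_{B'})/2$ takes every value in $(0,1)$, so the open set $\{\Gamma_B<u<\Gamma_{B'}\}$ is non-empty. Thus $Q_u$ is strictly decreasing. A quadrant gives $G_1(u)$, and $\Gamma_B\to0$ pointwise as the opening shrinks to zero.

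Finally, $\omega=0$ for every $\nu$ means that the gradient of $\norm\cdot$ at each $\nu$ is parallel to $\nu$. This holds if and only if $\norm\cdot$ is constant on the unit sphere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transversal}]
Take $w\notin AL$ and put $\psi_s(\theta)=A(\theta-\theta_0)+s|\theta-\theta_0|^2w$ for $s\in\R$. The sets $E_s=\{\theta\ne\theta_0:\psi_s(\theta)\in AL\}$ are pairwise disjoint. Hence there is an $s$ with $\E\tilde\Pi_n(E_s)=0$ for all $n$. Also $\E\tilde\Pi_n(\{\theta_0\})\to0$, by Theorem~\ref{the:bvm} for any scalar transversal functional, whose limit law has a density. For $\psi=\psi_s$, the first law in \eqref{eqn:bvm} thus gives the subspace $AL$ a mass tending to zero in mean. The second gives it mass at least $\Gamma_N(\Delta_n)$. The mean of this tends to $\E\Gamma_N(Z)$, which is positive because the cone \eqref{eqn:polar} has interior points.
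\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
Let $b$ be an even integer with $b^{1-\beta}\ge1+\pi^2$, and put $f(x)=\sum_{i\ge0}b^{-i(1+\beta)}\cos(b^ix)$. Its derivative is a Weierstrass function of H\"older exponent $\beta$. So the tangent cone at each point of the graph is a non-vertical line, and $\psi$ is transversal.

Suppose that $(x,f(x))$ is a nearest point of the graph to a point $y$ off the graph. The open disc centered at $y$ with $(x,f(x))$ on its boundary lies on one side of the graph and is tangent to it. Comparison with the boundary arc shows that
\[
t^{-2}\{f(x+t)+f(x-t)-2f(x)\}
\]
is bounded above or bounded below as $t\to0$.

At $t=\pi b^{-l}$ the terms with $i>l$ vanish, and this quotient equals
\[
\pi^{-2}b^{l(1-\beta)}\{-4\cos(b^lx)+\epsilon_l\},\qquad|\epsilon_l|\le\pi^2\sum_{i<l}b^{(i-l)(1-\beta)}\le1 .
\]
By Borel's theorem on normal numbers, $(b^lx)_l$ is dense modulo $2\pi$ for all $x$ outside a Borel null set $E$. For such $x$ the quotient is unbounded in both directions. Hence every point off the graph is projected into $E\times\R$.

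The graph is a Lebesgue null set, so Assumption~\ref{ass:bvm} gives $\E\tilde\Pi_n(E\times\R)\to1$. The second law in \eqref{eqn:bvm} is a non-degenerate normal law, which gives no mass to the rescaled copy of $E$.
\end{proof}

\end{document}
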